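# The Least Average Power for Remote State Estimation over Peak-Limited Markov Fading Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remote estimation of an unstable vector Gauss–Markov process is studied under both a peak and an average limit on transmission power. The channel fades according to a finite Markov chain known at both ends, and its outputs are fed back without error. In each fading state, the output laws of all inputs are assumed to have a common component. *How little average power keeps the $\eta$-th moment of the error bounded?* For every $\eta\ge1$ we give single-letter conditions that are sufficient and, up to an arbitrarily small change of the plant and the power budget, necessary. Besides carrying data at Shannon's rate, the transmitted signal must stay far enough from an alarm signal. On the complex Gaussian fading channel this second demand costs nothing when $\eta\le3$, which includes the mean-square error: if the peak limit permits tracking with some margin, the least average power equals Shannon's value. For every $\eta>3$ this fails for some plants. On a packet link without ideal error detection it can fail for the mean-square error as well.

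## 1 Introduction

A wireless sensor that reports an unstable process faces two limits. Its amplifier caps the power of each symbol, and its battery caps the long-run average. The error moments are driven by rare runs of bad channel behavior, during which only the peak matters. The battery is drained in ordinary operation. This paper determines how the two limits combine.

### 1.1 Related Work

Ren, Wu, Johansson, Shi and Shi [1] studied the joint design of a power controller and a remote estimator over an infinite horizon. Their setting has a Gaussian channel with Markov fading, a peak-limited transmitter, and an estimator with ample energy for feedback. They reduce the channel to a packet link on which a real vector either arrives exactly or is known to be lost. Further structural results for such links appear in [2], [3]. On this link any positive average power suffices once the peak is large enough (Remark 1). The packet model therefore cannot say how much power the task requires.

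For the underlying noisy channel, capacity must be at least the sum of the logarithms of the unstable eigenvalue moduli [4]. Sahai and Mitter [5] showed that moments are governed by a more demanding operational quantity, the anytime capacity. Sahai [6] bounded it for channels with feedback, and attained the bound on erasure channels and on symmetric channels with positive zero-error capacity. Links with Markov losses or rates are treated in [7], [8]. Gaussian channels with an average power limit but no peak limit are treated in [9]–[11]. Block error exponents with feedback are studied in [12], [13]. We know of no published determination of the least average power for bounded moments over a peak-limited Gaussian channel, even without fading.

Our tools include Gallager's function [14] and Arıkan's guessing inequality [15]. The role of three competing messages goes back to Berlekamp [16], feedback codes driven by tilted likelihoods to Zigangirov [17], and confirmation signals to [18]. The low-power code uses a specially protected alarm word, as in Kudryashov's scheme [19] and the red-alert problem [20], [21]. Switching between a normal and an emergency mode is familiar from quantized control, e.g., [22].

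### 1.2 Contributions

We keep the vector process, the Markov fading and the energy asymmetry of [1], and remove the packet abstraction. Throughout, the process noise is Gaussian, output feedback is noiseless, and Assumption 1 holds.

Theorem 1 characterizes the feasible pairs of plant and average power, apart from the boundary of that set. It involves an auxiliary order $q\in(\eta,2\eta]$. A scheme with a bounded $\eta$-th error moment must also control the $q$-th moment of the estimator's posterior law. The peak limit decides which $q$ are possible, and $q$ in turn constrains the signal used in ordinary operation.

Theorem 2 shows that on Gaussian fading channels Shannon's power suffices for $\eta\le3$, provided tracking is possible with a margin, and that the order 3 is sharp. Theorem 3 gives packet links on which the mean-square error needs asymptotically at least twice Shannon's power. The codes are existence constructions, and we make no claim about their complexity.

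### 1.3 Paper Organization

Sections 2 and 3 give the model and the problem. Section 4 states and proves the characterization. Section 5 compares it with Shannon's limit, and Section 6 concludes. Appendix A lists background facts, and Appendix B proves a coding lemma.

### Notation

Logarithms are natural, $t_+=\max(t,0)$, and $0^0=1$. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy and $\mathrm{sp}$ for spectral radius. For a nonnegative vector $\pi$ and $r>0$, let $\|\pi\|_r=(\sum_i\pi_i^r)^{1/r}$. The vector $\pi_-$ is $\pi$ with one largest entry deleted. The conditional $q$-radius of a random vector is
$$\mathrm{rad}_q(x\mid\mathcal F)=\min_o\ \mathbb E[\|x-o\|^q\mid\mathcal F]^{1/q},$$
and the minimizer $o$ is its center.

## 2 System Model

### 2.1 State Process

Let
$$x_{k+1}=Ax_k+w_k\in\mathbb R^n,\tag{1}$$
where the $w_k$ are i.i.d. zero-mean Gaussian with positive definite covariance, and $x_0$ is Gaussian and independent of them. The eigenvalues of $A$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_n|$ and $|\lambda_1|>1$. Put $R_i=(\log|\lambda_i|)_+$. For real $d\in[1,n]$ put
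$$R(d)=\sum_{i=1}^n d_iR_i,\qquad d_i=\min\{1,(d-i+1)_+\}.$$

### 2.2 Wireless Communication Model

In slot $k$ the channel is in state $h_k$, the sensor sends a letter $u_k\in\mathcal U$, and the estimator receives $y_k$. Both alphabets are standard Borel spaces.

**Assumption 1.**

(i) The sequence $\{h_k\}$ is a stationary irreducible Markov chain on a finite set, independent of the process. Its transition matrix is $\Pi$.

(ii) The channel is memoryless given its states, and $y_k$ has density $W_{h_k}(\cdot|u_k)$ with respect to a $\sigma$-finite measure $dy$.

(iii) For each $h$ there is $f_h\ge0$ with $\int f_h\,dy>0$ such that $W_h(\cdot|u)\ge f_h$ for all $u$.

### 2.3 Transmission Power Controller

A letter $u$ has power $c(u)$, where $c$ is bounded and nonnegative. The peak limit is built into $\mathcal U$. The main example is the Gaussian channel of [1], with the fading phase compensated:
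$$y_k=\sqrt{h_k}\,u_k+v_k,\qquad v_k\sim\mathcal{CN}(0,1),\qquad c(u)=|u|^2\le\bar P.\tag{2}$$
It satisfies Assumption 1(iii). The sensor chooses $u_k$ from $x_{0:k}$, $h_{0:k}$ and $y_{1:k-1}$. In each slot it may also use a fresh private random seed and a fresh public one.

### 2.4 Remote Estimator

The estimate $\hat x_k$ is measurable with respect to $\mathcal F_k$, the $\sigma$-field generated by the channel states, outputs and public seeds up to time $k$.

## 3 Problem Definition

Fix $\eta\ge1$. The pair $(A,P)$ is *feasible* if some sensor and estimator achieve
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|x_k-\hat x_k\|^\eta<\infty,\qquad \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,c(u_k)\le P.\tag{3}$$

**Problem 1.** Find $P^*=\inf\{P:(A,P)\text{ is feasible}\}$.

For $\eta=2$, consider the objective of [1], average error plus a price times average power. Its optimal value is finite exactly when $P^*<\infty$. Divided by the price, it tends to $P^*$ as the price grows.

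The answer uses the following quantities. Let
$$\alpha=\eta R_1,\qquad \gamma(\rho)=\rho R(\eta/\rho)\quad\text{for }\rho\in\mathcal I=[\eta/n,\eta].$$
The function $\gamma$ is concave and Lipschitz, and $0<\gamma\le\gamma(\eta)=\alpha$. Given $s\in(0,\frac12]$, $\theta\in[0,1]$ and $\rho\in\mathcal I$, put
$$q=\frac{\eta}{1-s},\qquad \sigma_\theta=\theta(1-s),\qquad \tau_\theta=1-\sigma_\theta+(1-\theta)\rho,\qquad r_\theta=\frac{1-\sigma_\theta}{\tau_\theta}.$$
Thus $r_\theta$ increases from $r_0=1/(1+\rho)$ to $r_1=1$.

For a finitely supported law $Q$ on $\mathcal U$, let $\|W_h\|_{Q,r}(y)=(\sum_uQ(u)W_h(y|u)^r)^{1/r}$. For a probability vector $p=(p_0,p_1,p_2)$, define
$$Z_h(\theta,\rho)=\inf_{u,Q}\int W_h(y|u)^{\sigma_\theta}\,\|W_h\|_{Q,r_\theta}^{1-\sigma_\theta}\,dy,\qquad Z_h(p)=\inf_{u_0,u_1,u_2}\int\prod_{i=0}^2W_h(y|u_i)^{p_i}\,dy.\tag{4}$$
These numbers are positive by Assumption 1(iii). For a positive vector $Z=(Z_h)$ let
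$$\mathcal E(Z)=-\log\mathrm{sp}(\Pi\,\mathrm{diag}\,Z)=-\lim_{k\to\infty}\frac1k\log\mathbb E\prod_{j=1}^kZ_{h_j}.$$

## 4 Feasible Power Levels: Characterization

Consider three conditions on a common parameter $s\in(0,\frac12]$.

**C1** *(Data against an old rival).* For all $\theta\in[0,1]$ and $\rho\in\mathcal I$,
$$\mathcal E(Z(\theta,\rho))>\theta\alpha+(1-\theta)\gamma(\rho).$$

**C2** *(Three rivals).* $\mathcal E(Z(p))>\alpha$ whenever $\max(p_1,p_2)\le s\le p_1+p_2$.

**C3** *(Ordinary operation).* Let $h$ have its stationary law. There are a finite-valued time-sharing variable $T$, possibly dependent on $h$, input laws $Q_{h,T}$, and *alarm letters* $u'_{h,T}$ such that, for $U\sim Q_{h,T}$ with output $Y$,
$$\mathbb E\,c(U)<P,\qquad I(U;Y|h,T)>R(n),\qquad \mathbb E\,D\big(Q_{h,T}W_h\,\big\|\,W_h(\cdot|u'_{h,T})\big)>qR_1.$$
Here $QW_h$ is the output law under $Q$, and the value $+\infty$ is allowed.

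**Theorem 1.** *Let Assumption 1 hold and let $\eta\ge1$.*

*(i) If C1–C3 hold for some $s\in(0,\frac12]$, then $(A,P)$ is feasible, and one can achieve $\sup_k\mathbb E\|x_k-\hat x_k\|^\eta<\infty$.*

*(ii) If $(A,P)$ is feasible, then for every $\varkappa\in(|\lambda_1|^{-1},1)$ and every $P'>P$, the pair $(\varkappa A,P')$ satisfies C1–C3 for some $s\in(0,\frac12]$.*

Conditions C1 and C2 do not involve the average power. They affect it only through $q$.

**Remark 1.** Consider the packet link of [1] with a countably infinite payload alphabet and loss probability $\ell_h>0$ at peak power. Both infima in (4) equal $\ell_h$, so C1 and C2 reduce to $|\lambda_1|^\eta\,\mathrm{sp}(\Pi\,\mathrm{diag}\,\ell)<1$. When this holds, C3 is met for every $P>0$ by rare large packets, with silence as the alarm. Hence $P^*=0$.

We prove (ii) in Sections 4.1 and 4.2, and (i) in Sections 4.3–4.5.

### 4.1 Necessity of Conditions C1 and C2

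Fix a scheme satisfying (3), and put all public seeds in $\mathcal F_0$. Then $\mathbb E\|x_k-\hat x_k\|^\eta\le C(k+1)$. Fix a small $\epsilon>0$. We find an $s$ for which each inequality in C1–C3 fails by at most a constant times $\epsilon$. This proves (ii), since replacing $A$ by $\varkappa A$ lowers each of $\alpha$, $\gamma(\rho)$, $R(n)$ and $qR_1$ by at least $n^{-1}\log(1/\varkappa)$.

*Step 1: choice of $s$.* Let $\ell$ be a unit left eigenvector of $A$ for $\lambda_1$, and let $z_k=\ell x_k$. For $q\ge\eta$ put
$$\varrho_k=1+\mathrm{rad}_q(z_k|\mathcal F_k),\qquad\Lambda(q)=\limsup_k k^{-1}\log\mathbb E\varrho_k^\eta.$$
Then $0\le\Lambda\le\alpha$ and $\Lambda(\eta)=0$. Up to a constant factor, $\varrho_k$ is the conditional $L^q$ norm of $1+|z_k-\mathbb E[z_k|\mathcal F_k]|$. By Hölder's inequality $\Lambda$ is convex in $1/q$, and hence continuous on $[\eta,2\eta]$. So we can fix $q\in(\eta,2\eta]$ with
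$$\Lambda(q)<\epsilon,\qquad\text{and either }q=2\eta\text{ or }\Lambda(q)>0.\tag{5}$$
Set $s=1-\eta/q$.

*Step 2: a finite list of hypotheses.* Fix a time $t$, a horizon $K$, and vectors $\xi_1,\dots,\xi_N$ of norm at most $\sqrt n$. Below, $C$ denotes constants that depend on none of these.

Let $\mu$ be the conditional law, given $\mathcal F_t$, of the history $\chi=(x_{0:t},\text{private seeds up to }t)$. Draw $\chi^1$ from $\mu$. Then draw $\chi^0$ from $(b/S)^q\,\mu(d\chi^0)$, where
$$b=1+|z_t(\chi^0)-z_t(\chi^1)|$$
and $S\ge\varrho_t/2$ is the normalizing constant. The event $b\ge S/2$ has conditional probability at least $1-2^{-q}\ge\frac12$.

Hypothesis $0$ has history $\chi^0$, and hypotheses $1,\dots,N$ have history $\chi^1$. Under hypothesis $i$ we set $w_t=\zeta+\xi_i$, with a common $\zeta$ uniform on the unit ball. Later noises and private seeds are common to all hypotheses and have their true laws.

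Take $\xi_0=\pm\xi^*$ for a fixed real vector with $|\ell\xi^*|$ large. Choose the sign so that $\ell\xi_0$ makes a non-obtuse angle with $\lambda_1(z_t(\chi^0)-z_t(\chi^1))$. The resulting trajectories satisfy
$$|z^0_{t+j}-z^i_{t+j}|\ge\tfrac12\,b\,|\lambda_1|^{j-1}\qquad(i,j\ge1).\tag{6}$$

Give the hypotheses the masses $m_0=\min\{1,(S/b)^q\}$ and $m_i=1/N$. In each later slot multiply $m_i$ by $W_h(y|u^i)$, where $u^i$ is the letter the sensor sends under hypothesis $i$. Write $\pi=(m_1,\dots,m_N)$ and $\bar m=\|\pi\|_1$. Let $\langle\cdot\rangle_j$ denote evaluation after $j$ slots, integration over their outputs with respect to $dy$, and expectation over everything else.

The weighted law of each history is dominated by $\mu$. The density of $\zeta+\xi_i$ is at most $C$ times that of $w_t$. Hence, for $j\ge1$,
$$\Big\langle\sum_{i=0}^Nm_i\,G(x^i_{t+j})\Big\rangle_j\le C\,\mathbb E\,G(x_{t+j})\tag{7}$$
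for every $G\ge0$, which may also depend on the estimator's data at time $t+j$.

We draw two consequences. By (6), any estimate is far from $z^0$ or far from all the other $z^i$. So
$$\langle b^\eta\min(m_0,\bar m)\rangle_j\le C(t+j+1)e^{-\alpha j}.\tag{8}$$
For $j=0$ this follows directly from $m_0\le(S/b)^q$. Next let $o$ be the center of $z_{t+K}$. Apply (7) to $\varrho_{t+K}^\eta$ and to $\varrho_{t+K}^{\eta-q}|z-o|^q$. Hölder's inequality gives
$$\Big\langle(m_0+\bar m)^s\Big(\sum_{i=0}^Nm_i|z^i_{t+K}-o|^q\Big)^{1-s}\Big\rangle_K\le Ce^{\epsilon(t+K)}.\tag{9}$$

*Step 3: a lower bound.* Fix one inequality in C1 or C2, and write it as $E>\Gamma$, where $E=\mathcal E(Z)$. We show $E\ge\Gamma-\epsilon$. We may assume $E<\alpha$, because $\Gamma\le\alpha$. Define
$$X=m_0^{\sigma_\theta}\|\pi\|_{r_\theta}^{1-\sigma_\theta}N^{-(1-\theta)\rho}\ \text{ for C1},\qquad X=m_0^{p_0}m_1^{p_1}m_2^{p_2}\ \text{ for C2, with }N=2.$$
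In both cases $X\le\max(m_0,\bar m)$ at all times, and $X\ge\frac12m_0^{1-s}$ initially. By (4), integrating $X$ over one more output in state $h$ gives at least $Z_hX$.

Let $\psi>0$ satisfy $\Pi\,\mathrm{diag}(Z)\psi=e^{-E}\psi$. If $s<\frac12$, let $\varsigma$ be the first $j$ at which $m_0>\bar m$. If $s=\frac12$, let $\varsigma=\infty$. For a cutoff $b_*$ put
$$V_j=\langle b^\eta\mathbf 1\{b\le b_*\}\,\psi(h_{t+j})\,X\,\mathbf 1\{\varsigma>j\}\rangle_j.$$
On $\{\varsigma=j+1\}$ we have $X\le m_0$. The integral of $m_0$ over the last output is its previous value, which equals $\min(m_0,\bar m)$ on $\{\varsigma>j\}$. So (8) gives
$$V_{j+1}\ge e^{-E}V_j-C(t+j+1)e^{-\alpha j}.$$
Since $E<\alpha$, summation yields $e^{EK}V_K\ge V_0-C(t+1)$. The subtracted term is absent if $s=\frac12$.

Initially $b^\eta m_0^{1-s}=\min(b,S)^\eta$. Hence $V_0\ge C^{-1}\mathbb E\varrho_t^\eta$ for large $b_*$. By (5) we can now fix $t$ and $b_*$ so that
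$$V_K\ge c_0e^{-EK},\tag{10}$$
with $c_0>0$ independent of $K$ and of $\xi_1,\dots,\xi_N$.

*Step 4: an upper bound.* For C2 take $\xi_1=0$ and a fixed unit vector $\xi_2$ with $\ell\xi_2\ne0$. The three values $z^i_{t+K}$ are pairwise at least $C^{-1}e^{R_1K}$ apart. Let $m_{(2)}$ be the second largest mass. On $\{\varsigma>K\}$, some mass with exponent at most $s$ is at least half the largest. Therefore
$$X\le2(m_0+\bar m)^sm_{(2)}^{1-s}.$$
At most one of the three values is near $o$, so (9) gives $V_K\le e^{-(\alpha-\epsilon)K+o(K)}$.

For C1 let $d=\eta/\rho$, and let $a_i$ be the singular values of $A^{K-1}$. Along the $i$-th right singular vector place $N_i=\lceil\max(a_i,1)^{d_i}\rceil$ points of $[0,1)$ with spacing $1/N_i$. Let $\xi_1,\dots,\xi_N$ be the product grid. By (A1), $N=e^{KR(d)+o(K)}$.

A ball of radius $\delta$ contains at most
$$\prod_i\min(N_i,\,1+2\delta N_i/a_i)\le5^n(1+\delta)^d$$
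of the points $x^1_{t+K},\dots,x^N_{t+K}$. Order these points by distance from $\hat x_{t+K}$. Then (A3) and (7) give $\langle\|\pi\|_{r_0}\rangle_K\le e^{o(K)}$. By (A2),
$$X\le(m_0^{1-s}\bar m^s)^\theta\,(N^{-\rho}\|\pi\|_{r_0})^{1-\theta}.$$
On $\{\varsigma>K\}$ we have $m_0^{1-s}\bar m^s\le(m_0+\bar m)^s\min(m_0,\bar m)^{1-s}$. Now (6), (9) and Hölder's inequality give $V_K\le e^{-(\Gamma-\epsilon)K+o(K)}$.

In both cases, comparison with (10) proves $E\ge\Gamma-\epsilon$.

### 4.2 Necessity of Condition C3

Keep the same $q$. Let $Q_k$ be the law of $u_k$ given $(\mathcal F_{k-1},h_k)$. The unstable part of $x_K$ has differential entropy at least $KR(n)-C$. Its conditional entropy given $\mathcal F_K$ is at most $C\log K$. As in [4], it follows that
$$\sum_{k=1}^KI(u_k;y_k|\mathcal F_{k-1},h_k)\ge KR(n)-o(K).\tag{11}$$

The variable $\lambda_1^{-K}z_K$ converges to a nonconstant Gaussian. For a large fixed $B\ge1$, the probability of
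$$F=\{|z_K|\ge2B|\lambda_1|^K\}$$
therefore stays bounded away from zero. By (5), for large $K$ the following hold with probability at least $1-\epsilon$: the center of $z_K$ has modulus at most $B|\lambda_1|^K$, and $\varrho_K\le e^{\epsilon K}$. On that event Markov's inequality gives $\mathbb P(F|\mathcal F_K)\le e^{-q(R_1-\epsilon)K}$.

Let $Q_k^F$ be the law of $u_k$ given $(\mathcal F_{k-1},h_k)$ and $F$. Conditioning on $F$ changes neither the fading transitions nor the channel law. The chain rule for the relative entropy between $\mathbb P$ and $\mathbb P(\cdot|F)$ on $\mathcal F_K$ gives
$$\sum_{k=1}^K\mathbb E\,D(Q_kW_{h_k}\|Q_k^FW_{h_k})=\mathbb E\log\frac{\mathbb P(F)}{\mathbb P(F|\mathcal F_K)}\ge(1-\epsilon)q(R_1-\epsilon)K-O(1).\tag{12}$$
By convexity, the left side does not decrease if $Q_k^F$ is replaced by a single letter $u'$ drawn from it.

Take $k$ uniform on $\{1,\dots,K\}$ and $T=(k,\mathcal F_{k-1},u')$. For large $K$, (3), (11) and (12) give the three inequalities of C3 up to $O(\epsilon)$. To make $T$ finite-valued, truncate the two information quantities and apply Carathéodory's theorem for each $h$. This completes the proof of (ii).

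### 4.3 A Low-Power Code

Assume C1–C3 from now on. Lemmas 1 and 2 concern codes of length $L$ for a random vector $x$ with $\mathbb E\|x\|^q\le1$. The code may depend on the law of $x$ and on the initial channel state, and all bounds are uniform in both. Let $\Xi$ be the $q$-radius of $A^Lx$ given the estimator's data after the $L$ slots. Every code satisfies
$$\mathbb E\,\Xi^q\le\|A^L\|^q.\tag{13}$$

**Lemma 1.** *There are an integer $J$ and constants $P_1<P$ and $c_1<1$ such that, for every large multiple $L$ of $J$, some code has expected power at most $P_1$ per slot and $\mathbb E\,\Xi^{1/L}\le c_1$.*

*Proof.* Choose $\epsilon>0$ such that the information in C3 exceeds $R(n)+n\epsilon$ and the divergence exceeds $qR_1+\epsilon$. Fix $J$ with $(J-1)\epsilon>qR_1$. Use $J$ rounds of length $N=L/J$, and take the right singular vectors of $A^L$ as coordinates.

Start from the box $B_0=[-N,N]^n$. In round $j$, cut side $i$ of $B_{j-1}$ into $\lceil e^{N(R_i+\epsilon)}\rceil$ equal parts. In each slot the public seed draws $T$ given $h$, and then an independent letter from $Q_{h,T}$ for every sub-box. The sensor sends the letter of the sub-box containing $x$. If $x\notin B_{j-1}$, it sends $u'_{h,T}$. The box $B_j$ is the sub-box of largest likelihood.

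We have $\mathbb P(x\notin B_0)\le N^{-q}$. By the random coding argument and the ergodic theorem, all $J$ rounds are decoded correctly with probability $1-o(1)$ as $N\to\infty$. The expected power per slot therefore tends to $\mathbb E\,c(U)<P$.

Within one round consider three products over its slots:

- $g$, the product of the densities $Q_{h,T}W_h(y)$;
- $g'$, the product of the alarm densities;
- $\hat g$, the product of the estimator's predictive densities.

By the ergodic theorem, $g'/g\le N^{-1}e^{-N(qR_1+\epsilon)}$ with probability $1-o(1)$. Also $\mathbb E[g/\hat g]\le1$, so $g/\hat g\le N$ with probability $1-o(1)$. On these events, round $j$ multiplies the posterior outside $B_{j-1}$ by $g'/\hat g\le e^{-N(qR_1+\epsilon)}$.

By (A1), the diameter $\Delta_j$ of $A^LB_j$ is at most $e^{(J-j)NR_1-j\epsilon N+o(N)}$. Split $\mathbb R^n$ into $B_J$, the sets $B_{j-1}\setminus B_j$, and the complement of $B_0$. With probability $1-o(1)$,
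$$\Xi^q\le\Delta_J^q+\sum_{j=1}^J\Delta_{j-1}^qe^{-(J-j)N(qR_1+\epsilon)}+\|A^L\|^q(1+\sqrt nN)^qe^{-L(qR_1+\epsilon)}.$$
Each term is at most $e^{N(qR_1-(J-1)\epsilon)+o(N)}$. So $\Xi\le e^{-c_2L}$ with probability $1-o(1)$, for some $c_2>0$. By (13) and the Cauchy–Schwarz inequality, $\mathbb E\,\Xi^{1/L}\le e^{-c_2}+o(1)$. ∎

### 4.4 A Recovery Code

**Lemma 2.** *There is an integer $N$ such that, for every large multiple $L$ of $N$, some code has $\mathbb E\,\Xi^\eta\le2^{-\eta}$.*

The proof rests on a statement about finitely many messages. For $\pi_0\ge0$ and $\pi\in\mathbb R_+^M$ define
$$F_\rho(\pi_0,\pi)=\max\big\{\|\pi\|_1^s\pi_0^{1-s},\ \|\pi\|_1^s\|\pi_-\|_{r_0}^{1-s},\ \|\pi_-\|_{r_0}\big\},\qquad\kappa=\frac{\alpha-\gamma(\rho)}{1-s}.$$
In this subsection and in Appendix B, $\int$ without a measure denotes integration over the outputs and expectation over the fading.

**Lemma 3.** *There are $\epsilon_0,C_0,K_0>0$ and an integer $n_0$ with the following property. Let $\rho\in\mathcal I$, $M\ge2$, $(\pi_0,\pi)$ and the initial channel state be arbitrary, and let $N$ be a multiple of $n_0$. Then there is a feedback code of length $N$ for the messages $0,\dots,M$, with likelihoods $\mathcal L_0,\dots,\mathcal L_M$, such that $\mathcal L_i\le e^{C_0N}\mathcal L_j$ for all $i,j$, and*
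$$\int F_\rho\big(e^{\kappa N}\mathcal L_0\pi_0,\ (\mathcal L_i\pi_i)_{i\ge1}\big)\le K_0\,e^{-N(\gamma(\rho)+2\epsilon_0)}F_\rho(\pi_0,\pi).$$

Lemma 3 is proved in Appendix B. What matters is that $K_0$ does not depend on $M$.

*Proof of Lemma 2.* We choose a small $\epsilon\le\frac12$, then a large multiple $N$ of $n_0$, then a large $M\ge4$, and finally a large $L$.

*Step 1: a tree of sets.* Use the right singular vectors of $A^L$ as coordinates. Let $J$ be the least integer with $M^{J-1}\ge e^{(C_0+1)L}$. Put $B_j=[-M^j,M^j]^n$ for $0\le j<J$, and $B_J=\mathbb R^n$. Define the shells $S_0=B_0$ and $S_j=B_j\setminus B_{j-1}$.

The root is $B_J$. For $j\ge1$, the children of $B_j$ are $B_{j-1}$ and $S_j$. The shell $S_J$ is a leaf. Every other shell $S_j$ is the depth-0 node of an infinite $M$-ary tree, whose nodes are intersections of $S_j$ with boxes. Starting from $B_j$, each box is cut into $M$ equal slices across a coordinate $i$ that maximizes $e^{LR_i}$ times the side length.

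Let $\mu$ be the law of $x$. The initial masses of the nodes are computed from $\mu$ on $B_{J-1}$, and from $(\|x\|/M^{J-1})^q\mu\ge\mu$ on $S_J$. Thus $S_j$ has mass at most $M^{-q(j-1)}$ for $j\ge1$, and the total mass $m$ lies in $[1,2]$. As outputs arrive, the measure is multiplied by the likelihood and is not normalized. The bound on likelihood ratios keeps $S_J$ lighter than $B_{J-1}$ throughout the $L$ slots.

*Step 2: a potential.* At time $t$, give $B_j$ ($j\ge1$) the weight $\omega=M^{j\eta}e^{\alpha t}$ and the index $\rho=\eta$. Give a depth-$k$ node $v$ of $S_j$ the weight
$$\omega_v=M^{(j-2)\eta}\exp\max_{\rho\in\mathcal I}\big\{t\gamma(\rho)-(1+\epsilon)\rho k\log M-\epsilon L\rho^2\big\},$$
and let its index $\rho_v$ be the maximizer.

Put $\delta'=M^{-\epsilon\eta/n}$, and take $M$ so large that $\delta'\le\frac12$. If a child $v'$ of $v$ has $M'\in\{2,M\}$ children, then
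$$\omega_{v'}(M')^{\rho_{v'}}\le\delta'\omega_v.\tag{14}$$
Inside a shell this follows by evaluating the maximum for $v$ at $\rho_{v'}$. For $v=B_j$ it follows from $\gamma\le\alpha$.

For a non-leaf node $v$, let $\pi^v$ list the masses of its children, and let $a_v=\|\pi^v_-\|_{1/(1+\rho_v)}$. Define
$$\Phi_t=\sup_v\ \omega_v\max\{a_v,\ m^sa_v^{1-s}\}.$$
We call the expression under the supremum the *term* of $v$. By (14) and (A2), if a child of $v$ has mass $\tilde m$, then
$$\text{every term at or below that child is at most }\delta'\omega_vm^s\tilde m^{1-s}.\tag{15}$$
Together with the bounds on the shell masses, this gives $\Phi_0\le2M^\eta$.

The expression maximized by $\rho_v$ is $2\epsilon L$-strongly concave. So $\rho_v$ moves by $O(N/(\epsilon L))$ in $N$ slots. By (A2), for large $L$, advancing the weights and indices by $N$ slots multiplies the term of $v$ by at most $2e^{N\gamma(\rho_v)}\le2e^{N\alpha}$.

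*Step 3: one round of $N$ slots.* If $\Phi_t=0$, it stays zero. Otherwise let $\delta=e^{-C_0N}/4$. Follow largest children from the root, and let $v$ be the first node with $\delta\omega_vm\le\Phi_t$. It exists by (14).

If $v''$ lies $l\ge0$ generations above the parent of $v$, then $a_{v''}\le\delta(\delta')^lm$. Hence the mass outside $v$ is at most $2\delta m$. Apply Lemma 3 with
$$\rho=\rho_v,\qquad\pi=\pi^v,\qquad\pi_0=\max_{v''\text{ above }v}(\omega_{v''}/\omega_v)^{1/(1-s)}a_{v''},$$
where $\pi_0=0$ if $v$ is the root. Then $\omega_vF_\rho(\pi_0,\pi)\le\Phi_t$. Points in the $i$-th child of $v$ send message $i$, and points outside $v$ send message $0$.

Let $m'$ and $\pi'$ be the values of $m$ and $\pi$ after the round. The bound on likelihood ratios gives $m'\le2\|\pi'\|_1$ and $a_{v''}\mathcal L_0\le m'$. Before the weights and indices are advanced, the terms other than that of $v$ satisfy two bounds.

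- For ancestors of $v$, and by (15) for the subtrees branching off them, the terms are at most $\omega_v(m')^s(\pi_0\mathcal L_0)^{1-s}$.
- For nodes below $v$, the terms are at most $\delta'\omega_vm'$.

Therefore
$$\Phi_{t+N}\le4e^{N\gamma(\rho)}\omega_vF_\rho(e^{\kappa N}\mathcal L_0\pi_0,\pi')+2e^{N\alpha}\delta'\omega_vm'.$$
Since $\int m'=m$, we obtain
$$\int\Phi_{t+N}\le\big(4K_0e^{-2\epsilon_0N}+2e^{N\alpha}\delta'/\delta\big)\Phi_t\le e^{-\epsilon_0N}\Phi_t,$$
by the choice of $N$ and then of $M$. Iteration gives $\int\Phi_L\le2M^\eta e^{-\epsilon_0L}$.

*Step 4: from the potential to the radius.* Consider a depth-$k$ box in $B_j$ whose $i$-th side has been cut $k_i$ times. Let $l_i=LR_i-k_i\log M$. Every coordinate that has been cut satisfies $l_i\ge\max_{i'}l_{i'}-\log M$. If there are $d\ge1$ such coordinates, averaging over them gives
$$\max_il_i\le\log M+\frac{LR(d)-k\log M}{d}.$$
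Let $\Delta_v$ be the diameter of $A^Lv$. By (A1), for all $k\ge0$,
$$\Delta_v^\eta\le e^{o(L)}M^{j\eta}\exp\max_{\rho\in\mathcal I}\{L\gamma(\rho)-\rho k\log M\}.$$

Put $k^*=\lfloor n(C_0+R_1+3)L/\log M\rfloor$. For large $L$, nodes of depth $k^*$ have $\Delta_v\le e^{-L}$. Nodes of smaller depth, and the nodes $B_j$, satisfy at time $L$
$$\Delta_v^\eta\le e^{C_1\epsilon L}\omega_v,$$
where $C_1$ does not depend on $\epsilon$ or $M$. For the root we use the convention $\Delta_v=(1+\sqrt n)\|A^L\|M^{J-1}$.

At time $L$, follow largest children down to depth $k^*$, and pick a point $o$ in the node reached. Let $\mu_L$ be $\mu$ multiplied by the likelihood. Summing over the $O(L)$ nodes $v$ passed on the way,
$$\int\|A^L(x-o)\|^q\,d\mu_L\le e^{-qL}m+\sum_v\Delta_v^qa_v.$$
The enlarged mass of $S_J$ justifies the summand for the root.

Raise this inequality to the power $1-s=\eta/q$, multiply by $m^s\ge\mu_L(\mathbb R^n)^s$, and integrate over the outputs. This gives
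$$\mathbb E\,\Xi^\eta\le2e^{-\eta L}+O(L)\,e^{C_1\epsilon L}\int\Phi_L.$$
If $C_1\epsilon<\epsilon_0$, the right side tends to zero. ∎

### 4.5 Switching between the Two Codes

Fix an $L$ that is valid in both Lemma 1 and Lemma 2, and a threshold $V_*$. At time $kL$ let $o$ be the center of $x_{kL}$, and let
$$V_k=1+\mathrm{rad}_q(x_{kL}|\mathcal F_{kL}).$$
Both ends know $o$ and $V_k$. During the next $L$ slots, encode $(x_{kL}-o)/V_k$. Use the low-power code if $V_k\le V_*$, and the recovery code otherwise. The choices in these codes are made from countable sets according to Borel conditions, so the scheme is measurable.

The process noise entering during a block is independent of that block's outputs. Hence $V_{k+1}\le V_k\Xi_k+C$, with $C$ independent of $V_*$. For both codes,
$$\mathbb E[\Xi_k^{1/L}|\mathcal F_{kL}]\le\max(c_1,2^{-1/L})<1.$$
So $\sup_k\mathbb EV_k^{1/L}$ is bounded independently of $V_*$. In each block the recovery code is therefore used with probability $O(V_*^{-1/L})$. Since $c$ is bounded, the average power is below $P$ for large $V_*$.

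Finally, Lemma 2, (13) and Minkowski's inequality give
$$\|V_{k+1}\|_{L^\eta}\le\tfrac12\|V_k\|_{L^\eta}+\|A^L\|V_*+C.$$
Thus $\sup_k\mathbb EV_k^\eta<\infty$. The estimates $\hat x_{kL+j}=A^jo$, $0\le j<L$, have uniformly bounded $\eta$-th error moments. This completes the proof of Theorem 1. ∎

## 5 Structural Description: Comparison with Shannon's Limit

Let $\mathsf C(P)=\sup\{I(U;Y|h):\mathbb E\,c(U)\le P\}$ be the capacity under both power limits. Define Shannon's power by
$$P_{\rm S}=\inf\{P:\mathsf C(P)\ge R(n)\}.$$
Call $A$ *trackable with margin* if $(\varkappa A,P)$ is feasible for some $\varkappa>1$ and some $P$.

**Theorem 2.** *Consider the Gaussian fading channel (2).*

*(i) If $1\le\eta\le3$ and $A$ is trackable with margin, then $P^*=P_{\rm S}$.*

*(ii) Let $\eta\ge1$ and $h_k\equiv1$. Let $A$ be scalar with $\eta\log|A|=b\bar P$, where $0<b<\eta/(1+\eta)$ is fixed. Then $A$ is trackable with margin for small $\bar P$, and*
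$$\lim_{\bar P\to0}\frac{P^*}{P_{\rm S}}=1+\frac\eta b\Big(\sqrt{2-2\sqrt{1-b}}-1\Big)_+^2.$$

The limit exceeds one exactly when $b>3/4$, and such a $b$ exists exactly when $\eta>3$. For fixed $b\in(\frac34,1)$ the limit grows without bound in $\eta$.

On other channels the alarm condition matters even for $\eta=2$. The next link has a finite payload, and a lost packet looks like a random one.

**Theorem 3.** *Consider a channel without fading and with outputs $1,\dots,K$. An idle letter has power 0 and produces a uniform output. Each letter $u\in\{1,\dots,K\}$ has power 1. It is delivered with probability $\frac12$, and is otherwise replaced by a uniform output. Let $\eta=2$, and let $A$ be scalar with $A^{-2}=\frac12(1+K^{-1/3})$. Then $P^*<\infty$ for large $K$, and $\liminf_{K\to\infty}P^*/P_{\rm S}\ge2$.*

### 5.1 Technical Preliminaries

For the channel (2),
$$\int\prod_iW_h(y|u_i)^{p_i}dy=\exp\Big(-h\sum_ip_i|u_i|^2+h\Big|\sum_ip_iu_i\Big|^2\Big).\tag{16}$$
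Let $G(t)=\mathcal E\big((e^{-th\bar P})_h\big)$. This function is nondecreasing, and $G(t)\le t\bar P\,\mathbb Eh$ by Jensen's inequality. By (16), the best exponent for two letters with weights $\sigma$ and $1-\sigma$ is $G(4\sigma(1-\sigma))$.

**Lemma 4.** *Suppose C1 and C2 hold at $s$ for the channel (2). Then $G(4s(1-s))>\alpha$. Both conditions also hold at every $s'\in(0,s)$ with $G(4s'(1-s'))>\alpha$.*

*Proof.* The first claim is C2 at $p=(1-s,s,0)$.

Consider C1 at $(s',\theta')$, and put $\sigma=\theta'(1-s')$. If $\sigma\le1-s$, use C1 at $(s,\theta)$ with $\theta=\sigma/(1-s)\ge\theta'$. Passing from $(s,\theta)$ to $(s',\theta')$ keeps $\sigma$ fixed and increases neither the order $r$ nor the required exponent. If $\sigma>1-s$, then $1-\sigma\in[s',s]$, and two antipodal letters suffice.

Consider C2 at $s'$. If $p_1+p_2\ge s$, use C2 at $s$. Otherwise $p_1+p_2\in[s',s]$, and we take $u_1=u_2=-u_0$ at peak power. ∎

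### 5.2 Proof of Theorem 2

(i) By Theorem 1(ii) and the margin, C1 and C2 hold for $A$ at some $s$, and $\mathsf C(\bar P)>R(n)$. The function $\mathsf C$ is concave and continuous. So Theorem 1(ii) gives $P^*\ge P_{\rm S}$, and $\mathsf C(P)>R(n)$ for every $P>P_{\rm S}$.

Let $r=1/(1+\eta)$. Jensen's inequality under the law $W_h(\cdot|0)$ gives
$$\int\|W_h\|_{Q,r}\,dy\ge\Big(\sum_uQ(u)e^{-r(1-r)h|u|^2}\Big)^{1/r}\ge e^{-(1-r)h\bar P}.$$
Since $1-r\le\frac34$, condition C1 at $\theta=0$, $\rho=\eta$ implies
$$\alpha<G(\tfrac34)\le\tfrac34\bar P\,\mathbb Eh.$$
By Lemma 4 we may therefore take $s\le\frac14$. Then $qR_1\le\frac43\alpha<\bar P\,\mathbb Eh$.

For any input law $Q$, the average of $D(QW_h\|W_h(\cdot|u'))$ over $u'=\pm\sqrt{\bar P}$ equals $h\bar P+D(QW_h\|W_h(\cdot|0))$. So one of these two alarm letters gives divergence at least $h\bar P$. The third inequality of C3 can thus be met for every choice of input laws. Hence C3 holds for every $P>P_{\rm S}$, and Theorem 1(i) applies.

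(ii) Let $Q$ have mean $\bar u$ and variance $v$. Expand the likelihood ratios with respect to $W(\cdot|\bar u)$ to second order. Uniformly in $u$, $Q$, $\sigma\in[0,1]$ and $r\in[1/(1+\eta),1]$,
$$-\log\int W(y|u)^\sigma\|W\|_{Q,r}^{1-\sigma}dy=\sigma(1-\sigma)|u-\bar u|^2+(1-\sigma)(1-r)v+O(\bar P^{3/2}).$$

Take $s=\frac12$, so that $\sigma=\sigma_\theta\le\frac12$ and $\tau_\theta\ge(1+\eta)(1-2\sigma)$. Let $u=-\sqrt{\bar P}$, and let $Q$ be the law on $\pm\sqrt{\bar P}$ with mean $\sqrt{\bar P}\,\sigma/(1-\sigma)$. The main term becomes
$$\bar P\Big(1-\frac{1-2\sigma}{\tau_\theta}\Big)\ge\frac{\eta}{1+\eta}\bar P.$$
So C1 holds for small $\bar P$. In C2 all $p_i\le\frac12$, so the $p_i$ are the sides of a possibly degenerate triangle. Hence there are letters of modulus $\sqrt{\bar P}$ with $\sum p_iu_i=0$, and (16) gives the exponent $\bar P>\alpha$.

Let $s_b=\frac12(1-\sqrt{1-b})$. By Lemma 4, for small $\bar P$ conditions C1 and C2 hold exactly for $s\in(s_b,\frac12]$. As $s\downarrow s_b$, the quantity $qR_1=b\bar P/(1-s)$ decreases to $4s_b\bar P$.

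It remains to optimize C3. Let $\iota=D(QW\|W(\cdot|\bar u))$. Then
$$I(U;Y)=v-\iota,\qquad D(QW\|W(\cdot|u'))=|\bar u-u'|^2+\iota.$$
Bounding $\iota$ by the $\chi^2$-divergence gives $0\le\iota\le\mathbb E\,e^{2\mathrm{Re}(U_1U_2^*)}-1=O(\bar P^2)$, where $U_1,U_2$ are independent centered copies of $U$.

The average power is $\mathbb Ev+\mathbb E|\bar u|^2$, with expectations over $T$. Also
$$\mathbb E|\bar u-u'|^2\le\big(\sqrt{\bar P}+(\mathbb E|\bar u|^2)^{1/2}\big)^2.$$
So C3 requires average power at least
$$\big(b/\eta+(2\sqrt{s_b}-1)_+^2+o(1)\big)\bar P.\tag{17}$$

Conversely, as in [21], we shift the input away from the alarm $u'=-\sqrt{\bar P}$. Take the mean $\bar u$ slightly above $(2\sqrt{s_b}-1)_+\sqrt{\bar P}$ and the variance slightly above $b\bar P/\eta$. Such a law is obtained by mixing the point mass at $\bar u$ with the law on $\pm\sqrt{\bar P}$ of the same mean. This is possible because $b/\eta+(\sqrt2-1)^2<1$.

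By Theorem 1 and continuity in $b$, (17) is the asymptotic value of $P^*$. The same construction with a slightly larger $b$ gives the margin. Dropping the alarm condition gives $P_{\rm S}=(b/\eta+o(1))\bar P$. ∎

### 5.3 Proof of Theorem 3

With respect to the uniform law, the idle letter has density 1. An active letter $u$ has density $\frac12(K+1)$ at $u$ and $\frac12$ elsewhere.

Take $s=\frac25$. For C2, use distinct active letters. For C1 with $\sigma_\theta\ge\frac25$, use two distinct active letters, with $Q$ a point mass. In these cases all weights are at most $\frac35$. For C1 with $\sigma_\theta\le\frac25$ we have $r_\theta\le\frac12$, and we use an active $u$ and the uniform $Q$ on active letters.

Each resulting integral in (4) is at most $\frac12(1+O(K^{-2/5}))$, which is below $A^{-2}$ for large $K$. Time-sharing between a uniform active letter and a fixed one makes both information quantities in C3 of order $\log K$. Hence $P^*<\infty$.

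Now let $P'>P^*$. Apply Theorem 1(ii) with $\varkappa$ so close to 1 that $(\varkappa A)^{-2}\le\frac12(1+2K^{-1/3})$. Consider C2 at $p=(1-s,s,0)$. If $u_0$ is idle, the integral is at least $2^{-1/2}$. If $u_0$ is active, it is at least
$$\tfrac12\big(1+((K+1)^{1-s}-1)/K\big).$$
So $(K+1)^{1-s}\le1+2K^{2/3}$, which gives $q\ge3-o(1)$.

Let $C_K$ be the divergence of an active output law from the uniform law. Then $\mathsf C(P)=C_KP$ for $P\le1$, and $P_{\rm S}=R_1/C_K$. Every density is at least $\frac12$, so the two information quantities in C3 have sum
$$\mathbb E\,D\big(W(\cdot|U)\,\|\,W(\cdot|u'_T)\big)\le\log2+C_KP'.$$
This sum exceeds $(4-o(1))R_1$, while $\log2=(2+o(1))R_1$. Therefore $P'\ge(2-o(1))P_{\rm S}$. ∎

## 6 Conclusion and Future Work

Under Assumption 1 and with noiseless output feedback, we characterized the plants and average powers that allow a bounded error moment, up to the boundary of the feasible set. On Gaussian fading channels, for plants trackable with margin, the least average power is Shannon's for moments up to the third. For higher moments it can be larger. The boundary cases, the growth of the error as the power approaches $P^*$, and noisy or rate-limited feedback are not settled here.

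## Appendix A

We use three known facts.

**(A1)** [23] If $a_i(L)$ is the $i$-th largest singular value of $A^L$, then $a_i(L)^{1/L}\to|\lambda_i|$.

**(A2)** For $\pi\in\mathbb R_+^M$ and $\rho\ge0$, the Gibbs variational formula reads
$$\log\|\pi\|_{1/(1+\rho)}=\max_\nu\Big\{\sum_i\nu_i\log\pi_i+(1+\rho)H(\nu)\Big\},$$
where $\nu$ ranges over probability vectors. The left side is therefore convex in $\rho$, with slope in $[0,\log M]$. In particular, $\|\pi\|_{r_\theta}^{1-\sigma_\theta}\le\|\pi\|_1^{\theta s}\|\pi\|_{r_0}^{1-\theta}$.

**(A3)** [15] For any ordering of the entries, $\|\pi\|_{1/(1+\rho)}\le(1+\log M)^\rho\sum_ii^\rho\pi_i$.

## Appendix B

We prove Lemma 3.

*Step 1: reduction to a finite alphabet.* The parameters $(\theta,\rho)$ and $p$ in C1 and C2 range over a compact set. For each parameter, choose letters and laws in (4), and numbers $\bar Z_h$ strictly above the resulting integrals, such that $\mathcal E(\bar Z)$ still exceeds the required exponent.

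The integrands are upper semicontinuous in the parameter. They are dominated by the sum of the finitely many densities involved. By Fatou's lemma, each choice works on a compact neighborhood of its parameter. Finitely many choices therefore suffice, and they use a finite set $\mathcal U_0$ of letters.

In each slot, let the sensor replace its letter by a uniform element of $\mathcal U_0$ with a small probability. The integrands are jointly upper semicontinuous in this probability and the parameter, so the bounds $\bar Z_h$ persist. All one-slot likelihood ratios are now at most some $e^{C_0}$.

Group the slots into frames of length $n_0$. From now on a letter is an array that specifies an element of $\mathcal U_0$ for each slot of the frame and each fading state. Write $W_u$ for its likelihood. With product laws $Q$, the integrals factor over the slots given the fading path. Hence there are $\epsilon_0>0$ and $n_0$ such that, for every parameter and initial state, suitable letters and laws give
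$$\int W_u^{\sigma_\theta}\|W\|_{Q,r_\theta}^{1-\sigma_\theta}\le e^{-n_0(\gamma(\rho)+\sigma_\theta\kappa+3\epsilon_0)},\qquad\int\prod_{j=0}^2W_{u^j}^{p_j}\le e^{-n_0(\alpha+3\epsilon_0)}.\tag{18}$$

*Step 2: a regularized form of $F_\rho$.* If $F_\rho=0$, it stays zero. Otherwise we may raise zero masses slightly, at most doubling $F_\rho$. So assume $\pi_0,\dots,\pi_M>0$.

We use constants $\delta,J,\zeta,T_1,T_2$, chosen in this order, with $\delta,\zeta$ small and the others large. None depends on $M$, on $\rho$ or on the masses.

Let $\mathcal A=\{0,1/J,\dots,1\}$. For a probability vector $\nu$ on $\mathcal A\times\{1,\dots,M\}$, let $\bar\nu$ be its marginal on $\mathcal A$. Define the *weights*
$$\beta_0=\sum_a\sigma_a\bar\nu(a)\le1-s,\qquad\beta_i=\sum_a(1-\sigma_a)\nu(a,i),$$
which sum to one. Put
$$f(\nu)=\sum_{i=0}^M\beta_i\log\pi_i+\sum_a\tau_a\bar\nu(a)H(\nu(\cdot|a))+sH(\bar\nu)-T_1\big(\|\nu\|_2^2+\|\bar\nu\|_2^2\big)-T_2\sum_aa^2\bar\nu(a),$$
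$$\phi=\min_{1\le i\le M}\ \max_{\nu:\,\beta_i\le s}f(\nu).$$
The function $f$ is strictly concave, and its last three terms are bounded independently of $M$. We claim that
$$|\phi-\log F_\rho|\le K_1\tag{19}$$
for a constant $K_1$ independent of $M$, $\rho$ and the masses.

For the lower bound, fix $i$. Let $\nu^1=\pi/\|\pi\|_1$, and let $\nu^2$ be proportional to $\pi_j^{r_0}$ on $j\ne i$. Test $f$ with $a=1$ and the law $\nu^1$, with $a=0$ and the law $s\nu^1+(1-s)\nu^2$, and with $a=0$ and the law $\nu^2$. All three choices have $\beta_i\le s$. By (A2) and concavity of entropy, they dominate the logarithms of the three entries of $F_\rho$ up to a constant.

For the upper bound, suppose first that $\|\pi_-\|_{r_0}\ge\|\pi\|_1$. Then $\|\pi\|_{r_0}\le2^{1+\eta}\|\pi_-\|_{r_0}$. By (A2), up to a constant,
$$f(\nu)\le\sum_a\bar\nu(a)\big[a\log(\pi_0^{1-s}\|\pi\|_1^s)+(1-a)\log\|\pi\|_{r_0}\big],$$
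which suffices. Otherwise let $i$ index a largest entry of $\pi$. Separating $i$ from the other indices costs at most $\log2$ in each entropy. So, up to a constant,
$$f(\nu)\le\beta_0\log\pi_0+\beta_i\log\|\pi\|_1+(1-\beta_0-\beta_i)\log\|\pi_-\|_{r_0}.$$
The right side increases when $\beta_i$ is raised to $s$, and is then at most $\log F_\rho$. This proves (19).

It now suffices to assign letters $u_0,\dots,u_M$ for one frame so that
$$\int e^{\phi'}\le e^{-n_0(\gamma(\rho)+2\epsilon_0)}e^\phi,\tag{20}$$
where $\phi'$ is computed from $e^{\kappa n_0}W_{u_0}\pi_0$ and $(W_{u_i}\pi_i)_{i\ge1}$. Iterating (20) and using (19) at both ends proves the lemma.

*Step 3: the optimizer.* Let $(i^*,\nu)$ attain $\phi$. Then
$$\beta_{i^*}=s,\qquad\text{or}\qquad\beta_i\le s\text{ for all }i\ge1.\tag{21}$$
Indeed, if $\beta_{i^*}<s$, then $\nu$ is the unique unconstrained maximizer of $f$. An index with $\beta_i>s$ would then give a smaller constrained maximum than $i^*$ does.

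Since $\tau_a\ge s$, the function $f-sH$ is concave. Entropy has infinite slope at the boundary of the simplex, so $\nu>0$. First-order optimality gives $f(\nu')\le f(\nu)-\mathcal B(\nu')$ for every $\nu'$ satisfying the constraint for $i^*$, where
$$\mathcal B(\nu')=\sum_a\tau_a\bar\nu'(a)D\big(\nu'(\cdot|a)\|\nu(\cdot|a)\big)+sD(\bar\nu'\|\bar\nu)+T_1\big(\|\nu'-\nu\|_2^2+\|\bar\nu'-\bar\nu\|_2^2\big).$$
Hence, for any letters and any output,
$$\phi'-\phi\le\max_{\nu'}\Big\{\sum_{a,i}\nu'(a,i)g(a,i)-\mathcal B(\nu')\Big\},\tag{22}$$
where
$$g(a,i)=\sigma_a(\log W_{u_0}+\kappa n_0)+(1-\sigma_a)\log W_{u_i}.$$

The oscillation of $g$ is at most $C_2=n_0(C_0+2\alpha)$. Let $\nu'$ attain the maximum in (22). Comparison with $\nu$ gives $\mathcal B(\nu')\le C_2$, so
$$D(\nu'\|\nu)\le C_2/s,\qquad\|\nu'-\nu\|_2^2+\|\bar\nu'-\bar\nu\|_2^2\le C_2/T_1.\tag{23}$$

*Step 4: groups whose weights barely move.* Let $\nu(i)$ be the marginal of $i$, and let $\bar a_i=\mathbb E_\nu[a|i]$. Consider replacing each $\nu(\cdot|i)$ by the law with the same mean on two adjacent grid points. This preserves all the weights $\beta_i$, and leaves conditional variances of at most $1/(4J^2)$.

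The second term of $f$ is within $(1+\eta)\log(J+1)$ of $\sum_i\nu(i)\tau_{\bar a_i}\log(1/\nu(i))$, and this sum is unchanged by the replacement. The third and fourth terms are bounded in terms of $J$ and $T_1$. If $T_2$ is large, optimality of $\nu$ therefore forces
$$\mathbb E_\nu(a-\bar a_i)^2\le1/J^2.$$

Cut $[0,1]$ into windows using a grid of spacing $\delta$. Let $\mathcal N$ be the set of pairs $(a,i)$ for which $a$ and $\bar a_i$ lie in different windows. Averaging over shifts of the grid, we can arrange $\nu(\mathcal N)\le1/(J\delta)$. By (23) and data processing,
$$\nu'(\mathcal N)\le\frac{C_2/s+\log2}{\log(J\delta)}.$$

Call $i$ *heavy* if $\nu(i)\ge\zeta$, where $\zeta\le s$, and *light* otherwise. Each heavy index forms a group by itself. The light indices whose $\bar a_i$ lie in a given window form one group. Outside $\mathcal N$, a pair $(a,i)$ with $i$ light belongs to the group determined by the window of $a$. Therefore
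$$\sum_{a,G}|\nu'(a,G)-\nu(a,G)|\le\|\bar\nu'-\bar\nu\|_1+2\sum_{a,\ i\text{ heavy}}|\nu'(a,i)-\nu(a,i)|+2\nu(\mathcal N)+2\nu'(\mathcal N).\tag{24}$$
There are at most $1/\zeta$ heavy indices. By (23), the right side is as small as we wish when $J$ and then $T_1$ are large. The groups depend only on $\nu$, so they are known before the frame.

*Step 5: the letters.* The weight of a group is $\beta(G)=\sum_{i\in G}\beta_i$. Multiplying all likelihoods by a common factor shifts both sides of the estimates below equally. So in bounding errors we may assume $e^{-n_0C_0}\le W_u\le1$.

*Case 1: the groups of weight at most $s$ have total weight at least $s$.* Collect such groups one at a time until their total weight first reaches $s$. Let $p_2$ be the weight of the last group, $p_1$ the total weight of the earlier ones, and $p_0=1-p_1-p_2$. Then $p$ satisfies the constraints in C2.

Take the letters $u^0,u^1,u^2$ from (18). Assign $u^1$ to the earlier groups, $u^2$ to the last one, and $u^0$ to all other messages, including message $0$. By (22) and (24),
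$$\phi'-\phi\le\sum_{j=0}^2p_j\log W_{u^j}+\beta_0\kappa n_0+\epsilon_0.$$
Since $\beta_0\kappa\le\alpha-\gamma(\rho)$, (18) gives (20).

*Case 2: otherwise.* Now $\beta_{i^*}\ne s$, since otherwise $\{i^*\}$ would be a group of weight exactly $s$. By (21), every heavy group has weight at most $s$. The weights of all groups sum to $1-\beta_0\ge s$. So some light group $G$ has $\beta(G)>s$.

Define $\theta\in[0,1)$ by $\sigma_\theta=1-\beta(G)$, and note that $\sigma_\theta\ge\beta_0$. If $a_0$ is the left end of the window of $G$, then $\beta(G)\le1-\sigma_{a_0}$. Hence every $a$ in that window satisfies $a\le\theta+\delta$.

Take $u$ and $Q$ from (18) for this $\theta$. Assign $u$ to all messages outside $G$. Draw the letters of the members of $G$ independently from $Q$, and let $Q_a$ be the law of the letter under $\nu(\cdot|a,G)$. Since $\sum_{a,\,i\in G}\nu(a,i)^2\le\zeta$, a second-moment calculation shows that some assignment satisfies
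$$\sum_a\nu(a,G)\|Q_a-Q\|_1\le\sqrt{(J+1)\,n_1\,\zeta},\tag{25}$$
where $n_1$ is the number of frame letters. Fix such an assignment.

By the chain rule,
$$\mathcal B(\nu')\ge\sum_a\tau_a\nu'(a,G)\,D\big(\nu'(\cdot|a,G)\,\|\,\nu(\cdot|a,G)\big).$$
The Gibbs formula then gives
$$\sum_{a,\ i\in G}\nu'(a,i)(1-\sigma_a)\log W_{u_i}-\mathcal B(\nu')\le\sum_a\nu'(a,G)(1-\sigma_a)\log\|W\|_{Q_a,r_a}.$$

The function $\log\|W\|_{Q,r}$ is bounded, nondecreasing in $r$, and uniformly Lipschitz in $(Q,r)$ for $r\in[1/(1+\eta),1]$. Also $r_a$ is increasing and Lipschitz in $a$. We make three replacements, each at an arbitrarily small cost:

- $\nu'$ by $\nu$, here and in the remaining terms of (22), using (24);
- $Q_a$ by $Q$, using (25);
- $r_a$ by $r_\theta$, using $a\le\theta+\delta$ outside $\mathcal N$.

Thus
$$\phi'-\phi\le\sigma_\theta\log W_u+(1-\sigma_\theta)\log\|W\|_{Q,r_\theta}+\beta_0\kappa n_0+\epsilon_0.$$
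Since $\beta_0\le\sigma_\theta$, (18) again gives (20). ∎

## References

[1] X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, "Infinite horizon optimal transmission power control for remote state estimation over fading channels," arXiv:1604.08680, 2016.

[2] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," arXiv:1807.09706, 2018.

[3] M. Dutta, R. Singh, and S. Bhatnagar, "Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2512.21630, 2025.

[4] S. Tatikonda and S. Mitter, "Control over noisy channels," *IEEE Transactions on Automatic Control*, vol. 49, no. 7, 2004.

[5] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Transactions on Information Theory*, vol. 52, no. 8, 2006.

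[6] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138, 2006.

[7] K. You and L. Xie, "Minimum data rate for mean square stabilizability of linear systems with Markovian packet losses," *IEEE Transactions on Automatic Control*, vol. 56, no. 4, 2011.

[8] P. Minero, L. Coviello, and M. Franceschetti, "Stabilization over Markov feedback channels: The general case," *IEEE Transactions on Automatic Control*, vol. 58, no. 2, 2013.

[9] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Transactions on Automatic Control*, vol. 52, no. 8, 2007.

[10] L. Xu, L. Xie, and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784, 2015.

[11] B. Han, O. Sabag, V. Kostina, and B. Hassibi, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

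[12] N. Guo and V. Kostina, "Reliability function for streaming over a DMC with feedback," arXiv:2202.05770, 2022.

[13] "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071, 2026.

[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[15] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Transactions on Information Theory*, vol. 42, no. 1, 1996.

[16] E. R. Berlekamp, "Block coding with noiseless feedback," Ph.D. dissertation, MIT, 1964.

[17] K. Sh. Zigangirov, "Upper bounds for the error probability for channels with feedback," *Problems of Information Transmission*, vol. 6, no. 2, 1970.

[18] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Transactions on Information Theory*, vol. 25, no. 6, 1979.

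[19] B. D. Kudryashov, "Message transmission over a discrete channel with noiseless feedback," *Problems of Information Transmission*, vol. 15, no. 1, 1979.

[20] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Transactions on Information Theory*, vol. 55, no. 12, 2009.

[21] B. Nazer, Y. Y. Shkel, and S. C. Draper, "The AWGN red alert problem," *IEEE Transactions on Information Theory*, vol. 59, no. 4, 2013.

[22] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," *IEEE Transactions on Automatic Control*, vol. 67, no. 10, 2022.

[23] T. Yamamoto, "On the extreme values of the roots of matrices," *Journal of the Mathematical Society of Japan*, vol. 19, 1967.
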